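# A Short Proof of the Almost-Sure Convergence of the DLMS Algorithm with Step Size a/n and Bounded Mixing Input

Claude

*Autonomous unpublished manuscript*

## Abstract

The Delayed Least Mean Square (DLMS) algorithm corrects its weights with an error that is a fixed number of samples old. Ahn proved that, with step size $\mu(n)=a/n$, the weights converge almost surely to the Wiener solution when the input is mixing, its norm is bounded above and away from zero, and the data obey the law of large numbers. We give a short, self-contained proof of this theorem for every $a>0$ and every fixed delay. After subtracting the running mean of the noise, we examine the recursion only near the times at which a weighted error norm reaches its running maximum. A single use of the mixing condition at those times gives the result.

## I. Introduction

An adaptive filter often has to wait for its error signal, for instance while a decoder reaches a decision or while data pass through a pipeline. The LMS update is then applied late, and the result is the DLMS algorithm.

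Kabal [1] and Long, Ling, and Proakis [2] studied this algorithm in the mean and in the mean square under an independence assumption. Voltz [3] and Ahn and Voltz [4] treated individual sample paths of its normalized version. Ahn [5] obtained almost-sure convergence of the unnormalized algorithm with step size $a/n$, for bounded mixing input and data obeying the law of large numbers. His proof expands the error in transition matrices, bounds these by extending an estimate of Weiss and Mitra [6], handles the noise by Abel summation, and appeals to [3] for the homogeneous delayed recursion. For recursions without delay, convergence has been deduced from laws of large numbers by Walk and Zsidó [7] and Kouritzin [8]. For general stochastic approximation with delays and martingale-difference noise, Redder, Ramaswamy, and Karl [9] first prove boundedness, by the rescaling method of Borkar and Meyn [10], and then obtain convergence from a limiting differential equation.

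The purpose of this paper is to prove Ahn's theorem, under his assumptions, by one change of variable and one comparison of two inequalities. The proof needs no transition matrices, summation by parts, Gronwall inequality, or differential equation. It does not treat the undelayed case first, and it has no separate boundedness step.

The ingredients have precedents. Subtracting averaged noise is a known device in stochastic approximation, used for example by Bravo and Cominetti [11] and Chandak [12]. The lemma of Section IV is an elementary case of the selection of Pólya peaks [13]. Dividing by the size of the iterate is the idea of [9], [10], and examining a delay equation only when the present dominates the past is Razumikhin's idea (see [14]). The contribution here is to combine them so that stability, convergence, and the delay are settled in the same step. No cited result is used in the proof.

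## II. Formulation of the Problem

Let $X(n)\in\mathbb R^N$ be the input and $u(n)\in\mathbb R$ the desired signal, for $n\ge1$. As in [5], the moments

$$R=E\{X(n)X(n)^\top\},\qquad r=E\{u(n)X(n)\}$$

do not depend on $n$, and $R$ is invertible. The Wiener solution is $W_{opt}=R^{-1}r$. Vectors carry the Euclidean norm and matrices the induced norm.

Fix an integer delay $d\ge0$ and the step size $\mu(n)=a/n$ with $a>0$. From arbitrary initial weights $W(1),\dots,W(d+1)$, the DLMS algorithm computes, for $n>d$,

$$W(n+1)=W(n)+\mu(n-d)\{u(n-d)-X(n-d)^\top W(n-d)\}X(n-d). \tag{1}$$

Put

$$Y(n)=W(n)-W_{opt},\qquad P(n)=X(n)X(n)^\top,\qquad Z(n)=u(n)X(n)-P(n)W_{opt}.$$

Replacing $n$ by $n+d$ in (1) gives

$$Y(n+d+1)=Y(n+d)-\frac an\{P(n)Y(n)-Z(n)\},\qquad n\ge1. \tag{2}$$

## III. Assumptions and Idea of Proof

The assumptions are those of [5], each holding with probability one. The first is written in the quadratic form in which it is used there.

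**(A1)** The input is mixing: there are an integer $T\ge1$ and $\alpha>0$ such that, for all $n$ and all $h\in\mathbb R^N$,

$$\frac1T\sum_{i=0}^{T-1}\left\{\frac{h^\top X(n+i)}{\|X(n+i)\|}\right\}^2\ge\alpha\|h\|^2 .$$

**(A2)** The law of large numbers holds:

$$\frac1n\sum_{i=1}^nX(i)X(i)^\top\to R,\qquad \frac1n\sum_{i=1}^nu(i)X(i)\to r .$$

**(A3)** $0<k\le\|X(n)\|^2\le K$ for all $n$.

Fix a sample path on which all three hold. The rest of the argument is deterministic. By (A1) and (A3),

$$\|P(n)\|\le K,\qquad \sum_{i=0}^{T-1}h^\top P(n+i)h\ge k\alpha T\quad\text{whenever }\|h\|=1. \tag{3}$$

By (A2),

$$F(n):=\frac1n\sum_{i=1}^{n-1}Z(i)\to r-RW_{opt}=0 .$$

The noise $Z(n)$ may be unbounded, so we remove it from (2) by setting

$$V(n)=Y(n+d)-aF(n),\qquad n\ge 1.$$

Since $F(n+1)-F(n)=\{Z(n)-F(n+1)\}/n$, equation (2) becomes

$$V(n)-V(n+1)=\frac an\{P(n)Y(n)-F(n+1)\}.$$

For $n>d$ we substitute $Y(n)=V(n-d)+aF(n-d)$ and obtain

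$$V(n)-V(n+1)=\frac an\{P(n)V(n-d)+e(n)\}, \tag{4}$$

where $e(n)=aP(n)F(n-d)-F(n+1)\to0$. It suffices to show that $V(n)\to0$.

The idea is to look at a time $m$ at which $n^\gamma\|V(n)\|$ reaches its running maximum. There the recent past is at most slightly larger than the present, so the delay has a negligible effect. The mixing condition then shows that $\|V\|$ has just decreased too quickly for $m$ to be such a time.

## IV. Proof of the Convergence

**Lemma.** *Let $\gamma,\varepsilon>0$, and suppose that $\|V(n)\|\ge\varepsilon$ for infinitely many $n$. Then there are infinitely many $m$ such that*

$$\|V(m)\|\ge\varepsilon\qquad\text{and}\qquad \|V(j)\|\le(m/j)^\gamma\,\|V(m)\|\quad\text{for }1\le j\le m. \tag{5}$$

**Proof.** Given $n$ with $\|V(n)\|\ge\varepsilon$, let $m$ maximize $j^\gamma\|V(j)\|$ over $1\le j\le n$. This gives the second part of (5), and also $m^\gamma\|V(m)\|\ge n^\gamma\varepsilon$. The first part follows because $m\le n$. As $n^\gamma\varepsilon$ is unbounded, infinitely many different $m$ arise. ∎

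**Theorem.** *Under (A1), (A2), and (A3), for every $a>0$, every fixed delay $d\ge0$, and all initial weights, the DLMS algorithm (1) with $\mu(n)=a/n$ satisfies $W(n)\to W_{opt}$ almost surely.*

**Proof of the Theorem.** Suppose that $V(n)\not\to0$, so that $\|V(n)\|\ge\varepsilon$ infinitely often for some $\varepsilon>0$. Fix $\gamma$ with $0<\gamma<ak\alpha$, and let $m\to\infty$ through the times given by the Lemma. All $O$ and $o$ symbols refer to this limit. For each such $m$ put

$$v(j)=\frac{V(j)}{\|V(m)\|},\qquad h=v(m),$$

so that $\|h\|=1$. Dividing (4) by $\|V(m)\|\ge\varepsilon$ gives

$$v(n)-v(n+1)=\frac an\{P(n)v(n-d)+o(1)\},\qquad m-T-d\le n<m. \tag{6}$$

By (5), the vectors $v(n-d)$ in (6) are $O(1)$, so each of these $T+d$ increments is $O(1/m)$. Hence $v(n-d)=h+O(1/m)$ for $m-T\le n<m$. Summing (6) over these $T$ values of $n$, for which $m/n\to1$, we get

$$v(m-T)=h+\frac am\left\{\sum_{n=m-T}^{m-1}P(n)h+o(1)\right\}.$$

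Take the inner product with $h$ and use (3):

$$\|v(m-T)\|\ \ge\ h^\top v(m-T)\ \ge\ 1+\frac{ak\alpha T+o(1)}{m}. \tag{7}$$

On the other hand, (5) gives

$$\|v(m-T)\|\ \le\ \left(\frac m{m-T}\right)^{\gamma}=1+\frac{\gamma T+o(1)}{m}. \tag{8}$$

Together, (7) and (8) force $ak\alpha\le\gamma$, contrary to the choice of $\gamma$. Thus $V(n)\to0$, and

$$W(n+d)-W_{opt}=V(n)+aF(n)\to0 .$$

This holds on every sample path satisfying (A1)–(A3), and hence almost surely. ∎

## V. Conclusion

Under (A1)–(A3), the almost-sure convergence of the DLMS algorithm with step size $a/n$ follows from the change of variable leading to (4) and a comparison of the bounds (7) and (8). The law of large numbers is used only to show that $F(n)\to0$, and the mixing condition is used only in (7). The fixed delay merely lengthens the window in (6), which is why it places no restriction on $a$.
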